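# The Exact Minimax Risk of Predicting Renewal Processes via Empirical Hazard Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of the next symbol of a stationary binary renewal process from $n$ past symbols under Kullback–Leibler loss. Nothing is assumed about the gap distribution beyond a finite mean. The minimax risk was previously known only up to constant factors. We prove that it equals $(\kappa+o(1))/\sqrt n$, where $\kappa$ is given by a variational formula for a scalar Poisson estimation problem. We show that $0.66<\kappa<1.10$, whereas the best earlier guarantee has constant $1.606$. Linear-time predictors based on empirical hazard rates come arbitrarily close to $\kappa$. We also show that a parameter-free rule, which blends the empirical hazard rate with that of a uniform prior, attains the optimal order with a constant number of operations per symbol. The earlier polynomial-time predictor of optimal order uses $O(n^3)$ operations.

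## I. Introduction

Many forecasting tasks ask whether a recurring event, such as a failure or an arrival, will happen in the next time slot. The basic model is the renewal process, in which the gaps between events are independent with a common law. If this law is known, the best forecast is its hazard rate at the current age, which is the time since the last event. If it is unknown, the model has infinitely many parameters and unbounded memory. It may also mix so slowly that the number of observed gaps does not concentrate.

Gokcesu and Kozat [1] met hazard rates in a different problem, online convex optimization with missing sub-gradients. They reweight each observed sub-gradient by the hazard rate of the time between observations, and they supply this rate in two ways. One uses a prior, and a uniform prior gives $1/(j+1)$ at age $j$. The other is empirical and gives $C/Z$, where $C$ past gaps were equal to $j$ and $Z$ were at least $j$. We average the two with weights $j+1$ and $Z$, which gives
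$$\frac{C+1}{Z+j+1}.$$
We prove that this rule has the minimax order of risk. We then tune it to determine the minimax risk to first order.

### A. Prior Art and Comparisons

Han, Jiang and Wu [2] proved that the minimax risk is $\Theta(n^{-1/2})$, leaving the constant undetermined. Their predictor averages the conditionals of a universal code, and its risk is bounded through the $\Theta(\sqrt n)$ redundancy found by Csiszár and Shields [3]. With the precise pointwise redundancy of Flajolet and Szpankowski [4], this argument gives the constant $2\sqrt{\pi^2/6-1}\approx1.606$.

The authors of [2] also asked for an efficient optimal predictor. They suggested an empirical hazard rate, and noted that its analysis appears difficult without assumptions on the gap law. Chen and Ma [5] recently answered the efficiency question by another route, evaluating a type-based code by dynamic programming in $O(n^3)$ operations. Their risk bound again comes from compression. We analyze hazard rates directly, which lowers the cost to linear time and gives the exact constant.

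Exact constants are classical for independent data [6]. For Markov chains, slow mixing changes even the order of the risk [7], [8]. For renewal processes, we find that it does not change the leading constant.

Several of our tools are borrowed. The ratio $C/Z$ is the hazard estimate behind the Kaplan–Meier estimator [9], and Hjort [10] studied independent beta priors on discrete hazards. Poisson limits for minimax Kullback–Leibler estimation appear in [11], [12], and the Poisson loss below is studied in [13]. Pricing a moment constraint and using product priors is the minimax Bayes method [14]; see [15] for a related use in coding. Lemma 4 uses the mass transport principle [16].

### B. Contributions

- We prove that $\sqrt n$ times the minimax risk converges, and we identify the limit $\kappa$ (Corollary 3).
- We give linear-time predictors whose constants approach $\kappa$ (Theorem 2), and a matching lower bound for all predictors (Theorem 3).
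- We prove that the untuned rule above has risk $O(n^{-1/2})$ at every $n$, uniformly over all gap laws (Corollary 1). Thus the approach suggested in [2] succeeds once it is suitably smoothed.
- We prove a sharp inequality for stationary binary sequences that takes the place of mixing assumptions (Lemma 4).

### C. Organization

Section II states the problem, and Section III analyzes the untuned rule. Section IV treats the Poisson problem that arises at a single age. Section V handles the random sample size. Section VI proves the matching upper and lower bounds. Section VII bounds the constant numerically, and Section VIII concludes.

## II. Problem Formulation and Notation

Let $(X_t)_{t\in\mathbb Z}$ be a stationary binary renewal process. The *gaps* between successive ones have law $\mu$ on $\{1,2,\dots\}$, with finite mean $m$. Put
$$F_j=\sum_{i\ge j}\mu_i,\qquad h_j=\mu_j/F_j,\qquad w_j=F_j/m,$$
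omitting indices with $F_j=0$. The $w_j$ are nonincreasing and sum to one, so
$$w_j\le 1/j,\qquad w_jh_j=\mu_j/m=w_j-w_{j+1}. \tag{1}$$

Logarithms are natural, and $d$ is the binary Kullback–Leibler divergence. The risk of a predictor $q:\{0,1\}^n\to[0,1]$ and the minimax risk are
$$R_n(q,\mu)=\mathbb E\,d\big(\Pr(X_{n+1}=1\mid X_1^n),\,q(X_1^n)\big),\qquad R_n^*=\inf_q\sup_\mu R_n(q,\mu).$$
We also use the Poisson loss $\ell(\lambda,y)=\lambda\log(\lambda/y)-\lambda+y$. It is nonnegative, convex in $y$ and homogeneous of degree one. Moreover,
$$d(h,q)=\ell(h,q)+\ell(1-h,1-q),\qquad \ell(\lambda,y)\le(\lambda-y)^2/y. \tag{2}$$

The gap between successive ones at times $s<s'$ *covers* the times $s+1,\dots,s'$. The *current* gap is the one covering $n+1$, and its *age* is $A=n+1-s$. We use two standard facts. First, for $1\le j\le i$, the age is $j$ and the current gap has length $i$ with probability $\mu_i/m$. In particular, $\Pr(A=j)=w_j$. Second, the earlier gaps $G_1,G_2,\dots$, listed backwards, are i.i.d. with law $\mu$ and independent of this pair.

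Let $N(t)=\max\{k\ge0:G_1+\dots+G_k\le t\}$. If $A=j\le n$, the true forecast is $h_j$, and the sample amounts to $j$ together with the *visible* gaps $G_1,\dots,G_{N(n-j)}$.

A gap is *at risk* at age $j$ if its length is at least $j$. Let $Z_j$ count the visible gaps at risk, and let $C_j$ count the visible gaps equal to $j$. Then
$$j(Z_j+1)\le n\qquad(j\le n). \tag{3}$$
For $j>n$, put $Z_j=C_j=0$.

For a fixed $j$, let $B_i$ indicate that the $i$th gap at risk equals $j$, and let $S(z)=B_1+\dots+B_z$. The $B_i$ are i.i.d. Bernoulli$(h_j)$, and $C_j=S(Z_j)$. Note that $Z_j$ depends on the $B_i$. We drop the index $j$ when it is fixed. The symbol $\lesssim$ hides absolute constants only.

## III. Empirical Hazard Rates with an Age-Dependent Prior

The following rule is the building block for the rest of the paper. It does not need to know $n$, and it uses a constant number of operations per symbol.

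> **Alg. 1: Smoothed Empirical Hazard Rate**
>
> Start with $j=1$ and all counters $C(\cdot),Z(\cdot)$ at zero. For $t=1,2,\dots$:
> 1. Predict $(C(j)+1)/(Z(j)+j+1)$ and observe $X_t$.
> 2. If a one was observed before time $t$, add $1$ to $Z(j)$ and $X_t$ to $C(j)$.
> 3. Set $j\leftarrow1$ if $X_t=1$, and $j\leftarrow j+1$ otherwise.

At time $n+1$ it predicts $(C_A+1)/(Z_A+A+1)$ if $A\le n$, and $1/(n+2)$ otherwise. We first bound the chance that the counts are small.

**Lemma 1.** *For $j\le n/2$ and $y>0$,*
$$\Pr(Z_j+1\le y)\le\frac{2y}{nw_j},\qquad \Pr(C_j+1\le y)\le\frac{2y}{nw_jh_j}.$$

*Proof.* We may assume $k=\lfloor y\rfloor\ge1$. If $Z_j+1\le k$, the gaps up to and including the $k$th gap at risk have total length above $n-j\ge n/2$. By Wald's identity, this total has mean $km/F_j=k/w_j$. Markov's inequality gives the first claim. The second follows with $\mu_j$ in place of $F_j$. ∎

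The next lemma controls Laplace's rule at a data-dependent sample size.

**Lemma 2.** *Let $M(z)=(z+2)\,d\big(h,\frac{S(z)+1}{z+2}\big)$ and $M_k^*=\max\{M(z):2^k\le z+1<2^{k+1}\}$. Then $\|M_k^*\|_4\lesssim1$ for all $h\in[0,1]$ and $k\ge0$.*

*Proof.* By (2) and the symmetry between successes and failures, it suffices to bound $\ell(\lambda,y)$ for $\lambda=h(z+2)$ and $y=S(z)+1\ge1$. Put $U=(\lambda-y)^2/(\lambda+1)$.

If $y\ge\lambda/2$, then $3y\ge\lambda+1$, and (2) gives $\ell\le3U$. Otherwise $\lambda>2$ and $U\ge\lambda/6$, so $\ell\le\lambda^2\le36U^2$.

On the $k$th block, $\sqrt U\le1+\Delta$, where
$$\Delta=\max_{z<2^{k+1}}|S(z)-hz|\big/\sqrt{h2^k+1}.$$
The maximal form of Bernstein's inequality gives $\Pr(\Delta>t)\le2\exp(-t^2/(4+2t/3))$. Hence each moment of $\Delta$ is bounded by an absolute constant. ∎

We now bound the risk in a localized form, which will also be needed for the exact constant.

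**Theorem 1.** *For every $\mu$, $n\ge1$ and $y\ge1$, the event $\{\min(A,Z_A+1)\le y\}$ contributes $\lesssim y^{1/2}n^{-3/4}$ to the risk of Alg. 1.*

*Proof.* On $\{A>n/2\}$ both counts vanish, so the forecast is $1/(\min(A,n+1)+1)$. By (1), $\Pr(A>n/2,\,X_{n+1}=1)\le2/n$. The divergence is at most the conditional expected logarithmic loss. This event therefore contributes at most $(2\log(n+2)+2)/n\lesssim n^{-3/4}$.

Now fix $j\le n/2$. Put $q_0=(C+1)/(Z+2)$ and $\theta=(Z+2)/(Z+j+1)$, so the forecast is $q=\theta q_0$. Let $q'=\theta q_0+(1-\theta)h$. Convexity gives $d(h,q')\le\theta d(h,q_0)$. Since $q\le q'$, we also have $d(h,q)\le d(h,q')+h\log(q'/q)$. Hence
$$d(h,q)\le\frac{M(Z)}{Z+j+1}+h\log\Big(1+\frac{jh}{C+1}\Big). \tag{4}$$
We must sum the expectations of both terms with weights $w_j$. For $j>y$ they are restricted to $\{Z+1\le y\}$.

*First term.* Hölder's inequality, Lemmas 1 and 2, and (1) give
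$$w_j\,\mathbb E\Big[\frac{M(Z)}{Z+j+1};\,2^k\le Z+1<2^{k+1}\Big]\lesssim\frac{w_j}{2^k+j}\Big(\frac{2^k}{nw_j}\Big)^{3/4}\le n^{-3/4}j^{-1/4}\frac{2^{3k/4}}{2^k+j}.$$
For $j\le y$, the sum over all $k$ is $\lesssim n^{-3/4}j^{-1/2}$. For $j>y$, the sum over $2^k\le y$ is $\lesssim n^{-3/4}j^{-5/4}y^{3/4}$. Summing over $j$ gives $\lesssim y^{1/2}n^{-3/4}$.

*Second term.* By Lemma 1, $C+1$ stochastically dominates a uniform variable on $(0,nw_jh_j/2)$. Thus, for an event $E$ of probability at most $p$,
$$\mathbb E\Big[\log\Big(1+\frac{jh_j}{C+1}\Big);E\Big]\le\int_0^{\min(p,1)}\log\Big(1+\frac{2j}{nw_ju}\Big)du.$$
Also, (1) gives $\sum_jw_jh_j\varphi(w_j)\le\int_0^\infty\varphi(w)\,dw$ for every nonincreasing $\varphi\ge0$.

For $j\le y$, we use $j\le\min(y,1/w_j)$ and $\log(1+v)\lesssim v^{3/4}$. The total is
$$\lesssim n^{-3/4}\int_0^\infty\min(y/w,\,w^{-2})^{3/4}dw=6\,y^{1/2}n^{-3/4}.$$
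For $j>y$, we use $p=2y/(nw_j)$, $j\le1/w_j$ and $\log(1+v)\lesssim v^{1/4}$. The total is
$$\lesssim\int_0^1\!\int_0^{2y/(nu)}(nuw^2)^{-1/4}\,dw\,du\lesssim y^{1/2}n^{-3/4}.\qquad∎$$

**Corollary 1.** *Alg. 1 has risk $\lesssim n^{-1/2}$ for every $n$ and $\mu$.*

*Proof.* By (3), $\min(A,Z_A+1)\le\sqrt n$ always holds. Take $y=\sqrt n$. ∎

**Remark 1.** The form of the smoothing matters. Laplace's rule $(C+1)/(Z+2)$ has constant risk when all gaps equal $n$, since no gap is visible.

For the raw ratio $C/Z$, let $\mu$ be uniform on $\{1,\dots,k\}$ with $k=\lfloor\sqrt n\rfloor$. With probability $1-o(1)$, at most $3k$ gaps are visible. Hence $\Pr(C_j=0)\ge e^{-3}-o(1)$, while $h_j\ge1/k$. Predicting zero when $C=0$ gives infinite risk. Predicting $n^{-a}$ there, with $a>1/2$, gives risk $\Omega(n^{-1/2}\log n)$.

## IV. Estimation at a Single Age

By Theorem 1, the leading constant is decided where $j$ and $Z_j$ both have order $\sqrt n$. There $C_j$ is typically close to a Poisson variable. Long gaps use up more of the sample, which we model by a price $x$ on the Poisson mean.

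For a *rule* $g:\{0,1,\dots\}\to(0,\infty)$, let $r(\lambda,g)=\mathbb E\,\ell(\lambda,g(W))$ with $W\sim\mathrm{Poi}(\lambda)$. For a finitely supported prior $\pi$ on $(0,\infty)$, let $\Lambda\sim\pi$ and, given $\Lambda$, let $W\sim\mathrm{Poi}(\Lambda)$. The Bayes risk is attained by the posterior mean:
$$b(\pi)=\min_g\mathbb E\,r(\Lambda,g)=\mathbb E\Big[\Lambda\log\frac{\Lambda}{\mathbb E[\Lambda\mid W]}\Big].$$
We define
$$\psi(x)=\sup_\pi\{b(\pi)-x\,\mathbb E\Lambda\},\qquad\Psi=\int_0^\infty\psi(x)\,dx,\qquad\kappa=2\sqrt\Psi. \tag{5}$$

For $W\sim\mathrm{Poi}(\lambda)$ we have $\mathbb E[1/(W+1)]\le1/\lambda$. Jensen's inequality then gives $\mathbb E\log(W+1)\ge\log\lambda$, so the rule $c\mapsto c+1$ has risk at most $1$. Consequently $\psi$ takes values in $[0,1]$. It is nonincreasing and convex, hence continuous on $(0,\infty)$. Section VII shows, using only the present section, that $0<\Psi\le0.3$.

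**Lemma 3.** *(a) For each $x>0$, some rule $g$ satisfies $r(\lambda,g)\le\psi(x)+x\lambda$ for all $\lambda\ge0$.*

*(b) Let $I\subset(0,\infty)$ be a compact interval and let $\eta>0$. There are an integer $c_0$ and rules $(g_x)_{x\in I}$, continuous and piecewise linear in $x$, such that $g_x(c)=c+1$ for $c>c_0$ and*
$$r(\lambda,g_x)\le\psi(x)+\eta+x\lambda\qquad(\lambda\ge0,\ x\in I).$$

*Proof.* (a) Take a finite set of means in an interval $[a,a']\subset(0,\infty)$. On the compact convex set of rules with values in $[a,a']$, each $r(\lambda,\cdot)$ is continuous and convex. Posterior means belong to this set. The minimax theorem therefore gives a rule satisfying the inequality at the chosen means.

Let the finite sets increase to a dense subset of $(0,\infty)$. Take a subsequence of the rules that converges pointwise in $[0,\infty]$. By Fatou's lemma, the limit satisfies the inequality on the dense set, which forces its values into $(0,\infty)$. Fatou's lemma in $\lambda$ extends the inequality to all $\lambda\ge0$.

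(b) Given $x$, choose $x'\in(0,x)$ with $\psi(x')\le\psi(x)+\eta/4$. Take the rule from (a) for $x'$ and change it to $c+1$ for $c>c_0$. The risk grows by at most $\mathbb E[\ell(\lambda,W+1);W>c_0]$.

This quantity is at most $1$, and it tends to zero uniformly on bounded sets of $\lambda$ as $c_0\to\infty$. For large $c_0$ it is therefore at most $\eta/4+(x-x')\lambda$ for all $\lambda$. This proves the inequality at $x$ with $\eta/2$ in place of $\eta$.

Do this at the points of a fine grid in $I$ and interpolate linearly. Convexity of $r(\lambda,\cdot)$ and uniform continuity of $\psi$ on $I$ give the claim. ∎

## V. Random Sample Sizes without Mixing

A few very long gaps can occupy most of the sample, leaving little data about the short ones. However, such gaps also make it less likely that the current gap is short. The next lemma shows that the second effect always compensates for the first.

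**Lemma 4.** *Every stationary binary sequence $(\xi_t)_{t\in\mathbb Z}$ satisfies, with $0/0=0$,*
$$\mathbb E\frac{\xi_1}{\sqrt{\xi_1+\dots+\xi_n}}\le\frac1{\sqrt n}.$$

*Proof.* Suppose $s<t<s+n$, $\xi_s=1$ and $\xi_t=0$. Let $v$ be the number of ones in $[s,t]$, and let $u$ be $n$ minus the number of zeros in $[s,t]$. Send mass $1/(2\sqrt{uv})$ from $s$ to $t$.

Fix a one at $s$, and let $y$ count the ones in $[s,s+n-1]$. As $t$ runs over the zeros of this window, $u$ takes the values $n-1,\dots,y$, while $v\le y$. The mass sent is at least
$$\frac1{\sqrt y}\sum_{u=y}^{n-1}\frac1{2\sqrt u}\ge\sqrt{n/y}-1.$$

Fix a zero at $t$, and let $y'$ count the ones in $[t-n+1,t]$. As $s$ runs over these ones, $v$ takes the values $1,\dots,y'$, while $u\ge y'$. The mass received is at most $\sum_{v=1}^{y'}1/(2\sqrt{y'v})\le1$.

By stationarity, a site sends and receives the same expected mass. Thus $\mathbb E[\xi_1(\sqrt{n/y}-1)]\le\mathbb E[1-\xi_1]$, where $y=\xi_1+\dots+\xi_n$. This is the claim. ∎

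For a threshold $L>0$, define
$$Y(t)=\sum_{i\le N(t)}G_i\,\mathbf 1\{G_i\le L\},\qquad\rho=\frac1m\sum_{i\le L}i\mu_i. \tag{6}$$

**Corollary 2.** *For all $\mu$, $n$ and $L$, we have $\rho\,\mathbb E\big[(Y(n)+2L)^{-1/2}\big]\le n^{-1/2}$.*

*Proof.* Let $\xi_t$ indicate that the gap covering $t$ has length at most $L$. The event $\{\xi_{n+1}=1\}$ has probability $\rho$ and is independent of $(G_i)$. Also, $\xi_2+\dots+\xi_{n+1}\le Y(n)+2L$, because only the two boundary gaps can be missing from $Y(n)$. Apply Lemma 4 in reversed time. ∎

**Remark 2.** The exponent $1/2$ is critical. Let blocks of $n$ ones and $n$ zeros alternate, with a uniform phase. Then $\mathbb E[\xi_1(\xi_1+\dots+\xi_n)^{-a}]\sim n^{-a}/(2-2a)$ for $a<1$. So the lemma fails for every exponent $a\in(1/2,1)$.

## VI. The Exact Minimax Risk

### A. Risk Guarantee for Tuned Hazard Rates

Fix $\varepsilon\in(0,1)$. Take the rules $g_x$ of Lemma 3(b) for $I=[\varepsilon\sqrt\Psi,\ \varepsilon^{-4}\sqrt\Psi]$ and $\eta=\varepsilon^8$. They are described by a finite table that depends only on $\varepsilon$. Put $z_0=\varepsilon\sqrt n$ and $L=\sqrt n/\varepsilon$.

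> **Alg. 2: Tuned Empirical Hazard Rate**
>
> 1. Read off the age $j$ and the counts $C,Z$ as in Alg. 1.
> 2. If $\min(j,Z)<z_0$, predict as Alg. 1 does.
> 3. Otherwise, let $Y=Y(n-j)$ be the total length of the visible gaps of length at most $L$. Set $x=j\sqrt{\Psi/\max(Y,\varepsilon^6n)}$ and predict $g_x(C)/(Z+2)$.

In step 3, (3) gives $z_0\le j\le L$, so $x\in I$. The forecast lies in $(0,1)$ once $n$ is large. The algorithm uses $O(n)$ operations.

**Theorem 2.** *There is an absolute constant $c$ such that the predictor $q$ of Alg. 2 satisfies*
$$\limsup_{n\to\infty}\sqrt n\,\sup_\mu R_n(q,\mu)\le\kappa+c\sqrt\varepsilon.$$

*Proof.* By Theorem 1 with $y=z_0+1$, step 2 contributes $\lesssim\sqrt{\varepsilon/n}$ for large $n$. The remaining risk is
$$\sum_{z_0\le j\le L}w_j\,\mathbb EV_j,\qquad V_j=d\Big(h_j,\frac{g_x(C_j)}{Z_j+2}\Big)\mathbf 1\{Z_j\ge z_0\}.$$
All $O(\cdot)$ and $o(\cdot)$ terms below are uniform in $\mu$ and $j$. They may depend on $\varepsilon$ and, from Step 3 on, on a constant $K$.

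*Step 1: a crude bound.* We claim that
$$\|V_j\|_2=O(n^{-1/2}). \tag{7}$$
On $\{Z\ge z_0\}$, the loss of Laplace's rule is at most $\sum_{k:\,2^{k+1}>z_0}2^{-k}M_k^*$. By Lemma 2, this has norm $O(1/z_0)$.

Our forecast differs from Laplace's only when $C\le c_0$, and then the extra loss is $O(h+1/z_0)$. Finally,
$$\Pr(C\le c_0,\ Z\ge z_0)\le\Pr\big(S(\lceil z_0\rceil)\le c_0\big)\le2^{c_0}e^{-hz_0/2},$$
and $he^{-hz_0/4}=O(1/z_0)$. This proves (7).

*Step 2: irregular ages.* Fix $K\ge1$. Call $j\in[z_0,L]$ *regular* if $w_j\ge1/(K\sqrt n)$ and $h_j\le K/\sqrt n$.

The ages violating the first condition have total weight at most $1/(\varepsilon K)$. So do those violating the second, because $\sum_{j\ge z_0}w_jh_j\le1/z_0$ by (1). By (7), irregular ages contribute $O(1/(K\sqrt n))$, with a constant independent of $K$.

*Step 3: separating the count from the sample size.* Fix a regular $j$. Replace each gap equal to $j$ by a fresh draw from $\mu$ conditioned to exceed $j$. Call the new sequence $G^\circ$. Each gap at risk now has this conditional law whatever the value of its indicator $B_i$. Hence $G^\circ$ is independent of $(B_i)$.

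Compute $N^\circ,Z^\circ,Y^\circ,x^\circ$ from $G^\circ$ with the same time budget $n-j$, and put $C^\circ=S(Z^\circ)$. Given $G^\circ$, the count $C^\circ$ is exactly $\mathrm{Bin}(Z^\circ,h)$.

Let $D$ be the total length of the fresh draws among the first $\lfloor n/j\rfloor$ gaps at risk. A fresh draw has mean at most $m/F_{j+1}=1/((1-h)w_j)$. Therefore
$$\mathbb ED\le\frac nj\cdot\frac{h}{(1-h)w_j}=O(\sqrt n).$$

Replacement only lengthens gaps, so $N^\circ\le N(n-j)$. The first $N^\circ+1$ gaps include at most $Z^\circ+1\le n/j$ gaps at risk. Their original total length therefore exceeds $n-j-D$. Any further visible gaps of the original sequence have total length at most $D$. It follows that
$$0\le Z-Z^\circ\le1+D/j,\qquad|Y-Y^\circ|\le2D+L. \tag{8}$$

Let $\mathcal E=\{D\le n^{2/3},\ C=C^\circ\le n^{1/8}\}$. If $D\le n^{2/3}$ and $C\ne C^\circ$, then one of the $O(n^{1/6})$ indicators following index $Z^\circ$ equals one. By independence, this has probability $O(n^{1/6}h)=o(1)$. Since $\mathbb ED=O(\sqrt n)$ and $\mathbb EC^\circ=O(1)$, we get $\Pr(\mathcal E)=1-o(1)$. By (7) and Cauchy–Schwarz, $\mathbb E[V_j;\mathcal E^c]=o(n^{-1/2})$.

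On $\mathcal E\cap\{Z\ge z_0\}$ we have $Z^\circ\ge z_0/2$. Put $q^\circ=g_{x^\circ}(C^\circ)/Z^\circ$. By (8) and the continuity of the finite table, the actual forecast is $q=(1+o(1))q^\circ$. Both are $O(n^{-3/8})$. From (2),
$$d(h,q)\le\ell(h,q^\circ)+o(h+q^\circ)+O(n^{-3/4}).$$
Since $\mathbb E[q^\circ;Z^\circ\ge z_0/2]=O(n^{-1/2})$, we conclude that
$$\mathbb EV_j\le\mathbb E\big[\ell(h,q^\circ);Z^\circ\ge z_0/2\big]+o(n^{-1/2}). \tag{9}$$

*Step 4: the Poisson bound.* Condition on $G^\circ$ with $Z^\circ\ge z_0/2$, and put $\lambda=hZ^\circ=O(1)$. The law of $C^\circ$ is within $\lambda h=o(1)$ of $\mathrm{Poi}(\lambda)$ in total variation. The loss $\ell(\lambda,g_{x^\circ}(c))$ is $O(1+c)$, so it has bounded second moment under both laws. Homogeneity and Lemma 3(b) give
$$\mathbb E[\ell(h,q^\circ)\mid G^\circ]=\frac{r(\lambda,g_{x^\circ})+o(1)}{Z^\circ}\le\frac{\psi(x^\circ)+\eta}{Z^\circ}+x^\circ h+o(n^{-1/2}).$$

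We now return to the original sequence. Define
$$\bar Y=\max(Y(n),\varepsilon^6n),\qquad s=\sqrt{\Psi/\bar Y},\qquad\bar Z_j=\max(Z_j,z_0/2).$$
Note that $s$ does not depend on $j$, and that $0\le Y(n)-Y(n-j)\le2L$. On $\mathcal E$, (8) gives $x^\circ=sj+o(1)$ and $\max(Z^\circ,z_0/2)=(1+o(1))\bar Z_j$. Off $\mathcal E$, the last bound is still $O(n^{-1/2})$. Since $\psi$ is uniformly continuous on $I$, (9) yields
$$\mathbb EV_j\le\mathbb E\Big[\frac{\psi(sj)+\eta}{\bar Z_j}+sjh_j\Big]+o(n^{-1/2}). \tag{10}$$

*Step 5: summing over ages.* The i.i.d. variables $\zeta_i=\rho\mathbf 1\{G_i\ge j\}-w_jG_i\mathbf 1\{G_i\le L\}$ have mean zero and are $O(1)$. The time $\tau=N(n-j)+1$ is a bounded stopping time, so
$$\mathbb E\Big(\sum_{i\le\tau}\zeta_i\Big)^2=\mathbb E\sum_{i\le\tau}\zeta_i^2\le\frac nj+w_j^2L(n+L)=O(\sqrt n).$$
Therefore $\mathbb E|\rho Z_j-w_jY(n)|=O(n^{1/4})$. We also have $\bar Y\le Y(n)+\varepsilon^6n$ and $w_j\varepsilon^6n/\bar Z_j\le2\varepsilon^4$. Hence
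$$\frac{w_j}{\bar Z_j}\le\frac{\rho+2\varepsilon^4}{\bar Y}+\frac{|\rho Z_j-w_jY(n)|}{\bar Z_j\bar Y}.$$
The last term has expectation $O(n^{-5/4})$, and there are $O(\sqrt n)$ ages.

Monotonicity of $\psi$ gives $\sum_{j\ge1}\psi(sj)\le\Psi/s=s\bar Y$. By (1) and (6), $\sum_{j\le L}jw_jh_j=\rho$. Summing (10), we obtain
$$\sum_{j\text{ regular}}w_j\mathbb EV_j\le\mathbb E\Big[(\rho+2\varepsilon^4)\Big(s+\frac{\eta L}{\bar Y}\Big)+\rho s\Big]+o(n^{-1/2})\le2\rho\,\mathbb Es+\frac{5\varepsilon+o(1)}{\sqrt n}.$$

Finally, $Y(n)+2L\le(1+o(1))\bar Y$. Corollary 2 then gives $\rho\,\mathbb Es\le(1+o(1))\sqrt{\Psi/n}$. Letting $n\to\infty$ and then $K\to\infty$ completes the proof. ∎

### B. Minimax Lower Bound with Hazard Rates Generated by Priors

We next show that no predictor has a smaller constant. The hazard rate at each age is drawn independently from a prior that is nearly least favorable in (5).

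**Theorem 3.** $\liminf_{n\to\infty}\sqrt n\,R_n^*\ge\kappa$.

*Proof.* Fix $\gamma\in(0,\Psi/2)$. Choose $\beta$ large and partition $(0,\beta]$ into finitely many short intervals. On each interval, use a prior that nearly attains $\psi$ at the right endpoint. This gives a step function $x\mapsto\pi_x$, with means $e(x)$, such that
$$\int_0^\beta\big(b(\pi_x)-xe(x)\big)dx\ge\Psi-\gamma.$$
All these priors are supported in one interval $[a,a']\subset(0,\infty)$. Put
$$P=\int_0^\beta b(\pi_x)\,dx,\qquad Q=\gamma+\int_0^\beta xe(x)\,dx,\qquad\sigma=\sqrt{\frac{Q}{(1+\gamma)n}},\qquad J=\lfloor\beta/\sigma\rfloor.$$
Then $P-Q\ge\Psi-2\gamma$.

Draw independent $\Lambda_j\sim\pi_{\sigma j}$ for $j\le J$. Define deterministic numbers by $z_{J+1}=\gamma/(\beta\sigma)$ and $z_j=z_{j+1}+\mathbb E\Lambda_j$. They all have order $\sqrt n$, and
$$\Sigma:=\sum_{j\le J+1}z_j=\sum_{j\le J}j\,\mathbb E\Lambda_j+(J+1)z_{J+1}\sim Q/\sigma^2=(1+\gamma)n.$$
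For large $n$, let $\mu$ be the random gap law with hazards $h_j=\Lambda_j/z_j$ for $j\le J$ and $h_{J+1}=1$.

Since $z_j/z_1=\prod_{i<j}(1-\mathbb E\Lambda_i/z_i)$, we have
$$\log\frac{F_j}{z_j/z_1}=-\sum_{i<j}\frac{\Lambda_i-\mathbb E\Lambda_i}{z_i}+O(n^{-1/2}).$$
The full sum has variance $O(n^{-1/2})$. By Kolmogorov's inequality, with probability $1-o(1)$ and uniformly in $j\le J+1$,
$$F_j\sim z_j/z_1,\qquad m\sim\Sigma/z_1,\qquad w_j\sim z_j/\Sigma. \tag{11}$$

We realize the gaps as follows. For each age $i$, keep a stack of independent Bernoulli$(h_i)$ outcomes. A gap takes the next unused outcome at ages $1,2,\dots$ until it meets a success.

Fix $j\le J$, and let $k=\lfloor z_1/(1+\gamma/2)\rfloor$. Condition on a law satisfying (11). The sum $G_1+\dots+G_k$ has mean asymptotic to $n(1+\gamma)/(1+\gamma/2)$ and variance $O(n^{3/2})$. The number of these gaps at risk at age $j$ has mean asymptotic to $z_j/(1+\gamma/2)$ and variance $O(\sqrt n)$. By Chebyshev's inequality, with probability $1-o(1)$ uniformly in $j$, the first $k$ gaps have total length above $n$ and use at most $\lfloor z_j\rfloor$ entries of stack $j$.

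Now take any predictor. Let $q_j$ be its forecast at age $j$, clipped to $[a/z_j,a'/z_j]$. By (2), the original loss is at least $\ell(h_j,q_j)$, and this quantity is always $O(n^{-1/2})$.

Let $\tilde q_j$ be the clipped forecast obtained after changing all entries of stack $j$ beyond the first $\lfloor z_j\rfloor$ to failures. We have just shown that $\tilde q_j=q_j$ with probability $1-o(1)$.

The other stacks are independent of $\Lambda_j$ and of stack $j$. Thus $z_j\tilde q_j$ is a randomized estimator of $\Lambda_j$ from $\lfloor z_j\rfloor$ Bernoulli$(\Lambda_j/z_j)$ trials. Their sum is sufficient, and its conditional law is within $o(1)$ of $\mathrm{Poi}(\Lambda_j)$ in total variation. Since $\ell$ is bounded on $[a,a']^2$,
$$z_j\,\mathbb E\,\ell(h_j,q_j)\ge b(\pi_{\sigma j})-o(1).$$

Using (11) and the bound $\ell(h_j,q_j)=O(n^{-1/2})$ once more, we get
$$R_n^*\ge\sum_{j\le J}\mathbb E\big[w_j\ell(h_j,q_j)\big]\ge\frac1\Sigma\sum_{j\le J}\big(b(\pi_{\sigma j})-o(1)\big)=\frac{P+o(1)}{\sqrt{Q(1+\gamma)n}}.$$
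Finally, $P=(P-Q)+Q\ge2\sqrt{(\Psi-2\gamma)Q}$. Let $\gamma\to0$. ∎

### C. Optimality of the Guarantee

**Corollary 3.** *The minimax prediction risk over all stationary binary renewal processes satisfies*
$$\lim_{n\to\infty}\sqrt n\,R_n^*=\kappa=2\Big(\int_0^\infty\psi(x)\,dx\Big)^{1/2}.$$

*Proof.* Let $\varepsilon\to0$ in Theorem 2 and combine with Theorem 3. ∎

## VII. Numerical Bounds on the Constant

We do not have a closed form for $\kappa$. The following bounds can be checked by hand, and they separate it from the earlier constant $1.606$.

**Lemma 5.** *We have $0.11<\Psi\le0.3$, and hence $0.66<\kappa<1.10$.*

*Proof.* For the upper bound, we first show that $\mathbb E\log(W+3/5)\ge\log\lambda$ for $W\sim\mathrm{Poi}(\lambda)$. For $u\in(0,1]$,
$$\Big(1+\frac u2+\frac{u^2}6\Big)\Big(1-\frac{2u}5\Big)=1+\frac{u(3-u-2u^2)}{30}\ge1.$$
Hence $e^u-1\ge u/(1-2u/5)$. Taking $u=1/(c+1)$ gives $\log\big(1+\frac1{c+3/5}\big)\le\frac1{c+1}$.

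The derivative of $\mathbb E\log(W+3/5)-\log\lambda$ is therefore at most $\mathbb E[1/(W+1)]-1/\lambda\le0$. The function has a nonnegative limit at infinity, since $\mathbb E\log(W+1)\ge\log\lambda$ and $\mathbb E\log\frac{W+3/5}{W+1}\to0$. So it is nonnegative everywhere.

For $\theta\in(0,1]$, the rule $g(c)=\theta(c+3/5)$ thus satisfies
$$r(\lambda,g)\le\tfrac35\theta+(\theta-1-\log\theta)\lambda.$$
Hence $\psi(x)\le\frac35\theta$ whenever $x\ge\theta-1-\log\theta$. Integrating over level sets,
$$\Psi\le\tfrac35\int_0^1(\theta-1-\log\theta)\,d\theta=0.3.$$

For the lower bound, let $a=4/5$ and suppose that $\psi(x)\le y\le1/5$. Take the rule $g$ of Lemma 3(a). Its inequality at $\lambda=0$ gives $g(0)\le y$. At $\lambda=a$, keeping only the outcome $W=0$, it gives
$$y+xa\ge e^{-a}\ell(a,g(0))\ge e^{-a}\ell(a,y).$$
So the set $\{x:\psi(x)>y\}$ has length at least $(e^{-a}\ell(a,y)-y)/a$. Integrating over $y\in(0,1/5)$,
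$$\Psi\ge\frac{e^{-4/5}\log4}{5}-\frac{1-e^{-4/5}}{40}>0.11.\qquad∎$$

## VIII. Conclusion

We have determined the minimax Kullback–Leibler risk of predicting a stationary renewal process to first order, with no assumption on the gap law beyond a finite mean. Blending the empirical hazard rate with the hazard rate of a uniform prior gives the optimal order at constant cost per symbol. Retuning this rule at ages of order $\sqrt n$ brings it arbitrarily close to the optimal constant in linear time. Independent priors on the hazard rates give the matching lower bound. We leave open a closed form for $\kappa$ and the size of the second-order term.

## References

[1] H. Gokcesu and S. S. Kozat, "Minimax optimal online stochastic learning for sequences of convex functions under sub-gradient observation failures," arXiv:1904.09369, 2019.

[2] Y. Han, T. Jiang, and Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes," arXiv:2404.15454, 2024.

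[3] I. Csiszár and P. C. Shields, "Redundancy rates for renewal and other processes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[4] P. Flajolet and W. Szpankowski, "Analytic variations on redundancy rates of renewal processes," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[5] X. Chen and Y. Ma, "Polynomial-time minimax prediction for stationary renewal processes," arXiv:2611.01430, 2026.

[6] D. Braess and T. Sauer, "Bernstein polynomials and learning theory," *J. Approx. Theory*, vol. 128, 2004.

[7] M. Falahatgar, A. Orlitsky, V. Pichapati, and A. T. Suresh, "Learning Markov distributions: Does estimation trump compression?" in *Proc. IEEE ISIT*, 2016.

[8] Y. Han, S. Jana, and Y. Wu, "Optimal prediction of Markov chains with and without spectral gap," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[9] E. L. Kaplan and P. Meier, "Nonparametric estimation from incomplete observations," *J. Amer. Statist. Assoc.*, vol. 53, 1958.

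[10] N. L. Hjort, "Nonparametric Bayes estimators based on beta processes in models for life history data," *Ann. Statist.*, vol. 18, 1990.

[11] R. E. Krichevskiy, "Laplace's law of succession and universal encoding," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[12] L. Paninski, "Variational minimax estimation of discrete distributions under KL loss," in *Proc. NIPS*, 2004.

[13] R. Atar and T. Weissman, "Mutual information, relative entropy, and estimation in the Poisson channel," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[14] D. L. Donoho and I. M. Johnstone, "Minimax risk over $\ell_p$-balls for $\ell_q$-error," *Probab. Theory Related Fields*, vol. 99, 1994.

[15] X. Yang and A. R. Barron, "Large alphabet compression and predictive distributions through Poissonization and tilting," arXiv:1401.3760, 2014.

[16] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.
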